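\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Exponential Bounds for the Repeated Solution of a Tropical Optimization Problem with Application to Project Rescheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\spn}{sp}

\begin{document}

\maketitle

\begin{abstract}
An online optimization problem is studied in max-plus algebra. Regular matrices with $n$ rows and at most $k$ columns are disclosed one at a time. A vector must be chosen in the column span of each, and every change of the vector is charged in the span seminorm. We prove that the best deterministic competitive ratio, in the worst case over $n$, is $2^{\Theta(k)}$. No deterministic rule has ratio below $2^{k-1}$ when $n\geq2^{k}$. Conversely, with no restriction on running time, we construct a deterministic rule with ratio $O(2^{20k})$ for all $n$. These bounds show how far the known explicit solution of the one-step problem can be improved when a project is rescheduled many times. For $k\geq2$, repeated use of that solution has ratio between $n-1$ and $n$. This is asymptotically optimal among deterministic rules if $k-\log_{2}n\to\infty$, whereas a ratio $n^{o(1)}$ is possible if $k=o(\log n)$.
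\\

\textbf{Key-Words:} max-plus algebra, tropical polytope, span seminorm, competitive ratio, project rescheduling.
\\

\textbf{MSC (2020):} 15A80, 68W27, 90C24, 90B35
\end{abstract}

\section{Introduction}

In tropical (max-plus) algebra, precedence relations between events become linear, and the schedules that respect them are the linear combinations of finitely many vectors \cite{BCOQ,Butkovic}. Many scheduling problems thus ask for a point of a column span that is nearest to a given vector.

In just-in-time scheduling, the distance is the span seminorm. Butkovi\v{c} and Tam \cite{BT} minimized the spread of completion times under start-finish constraints. Krivulin \cite{K13} solved a more general problem by one explicit formula, which also covers start-start constraints; further constraints are treated in \cite{K15}. The formula gives the canonical projection onto the column span, whose nearest-point property goes back to \cite{CGQ}.

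These results concern a single project with known data. In this paper, the data change repeatedly, and each new schedule is to be close to its predecessor. The explicit formula is optimal at every single step. We ask how much can be gained over it in total by a rule that does not know the future data. The answer depends on a quantity that appears in the numerical example of \cite{K13}: the number $k$ of columns that remain in the generating matrix after collinear columns are dropped.

Two online problems are closely related. The first is convex body chasing \cite{FL}. A finite competitive ratio in every dimension was obtained in \cite{BLLS}, and a ratio linear in the dimension in \cite{AGGT,Sellke}. Argue, Gupta and Guruganesh \cite{AGG} proved that $k$-dimensional convex sets in any Euclidean space can be chased with ratio $O(k)$. The second is the chasing of $k$-point sets, or layered graph traversal. Its deterministic ratio is $\Theta(2^{k})$, by the lower bound of Fiat et al.\ \cite{Fiat} and the upper bound of Coester and Tudose \cite{CT}, which improves on \cite{Burley}. With randomization, the ratio drops to $O(k^{2})$ \cite{BCR}.

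Neither theory covers tropical spans. Up to a common shift of the components, such a span is usually infinite and is not convex. Even with two generators, it need not lie in any proper affine subspace. Lower bounds for finite sets do not carry over directly either, since the span offers the online rule many additional points.

We show that the deterministic ratio for tropical spans is bounded independently of the dimension $n$, and that its worst-case order is $2^{\Theta(k)}$. To our knowledge, no bound in terms of $k$ alone was known. The lower bound needs only $2^{k}$ coordinates. A refinement shows that slightly more than $\log_{2}n$ columns already make the explicit formula asymptotically optimal among deterministic rules. The upper bound shows that this logarithmic order is necessary.

The lower bound adapts the two-branch recursion of \cite{Fiat}. The upper bound rests on the fact that tropical sections reduce a polytope with $k$ generators to a point in $k-1$ steps, while each step lengthens suitable trajectories by only a constant factor. We use this fact twice, first to build a randomized rule and then to remove the randomness. Induction on dimension appears in \cite{BLLS}, and potentials that combine work functions with distances appear in \cite{Burley}. To combine several rules, we use exponential weights as in \cite{BB}, with the resampling device of \cite{GVW}.

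The rest of the paper runs as follows. Section~\ref{S-ME} describes the rescheduling problem. Section~\ref{S-PR} fixes notation and introduces sections. The main theorem is stated and proved in Section~\ref{S-OP}. Section~\ref{S-RS} applies it to rescheduling and gives numerical examples.

\section{Motivating Example}\label{S-ME}

A project of $n$ activities is carried out in periods $t=1,2,\ldots$ Within each period, we adopt the model of \cite{K13}. The initiation times $x_{t,i}$ and the completion times $y_{t,i}$ satisfy
\begin{equation}
\max_{1\leq j\leq n}(x_{t,j}+c_{t,ij})=y_{t,i},
\qquad
\max_{1\leq j\leq n}(x_{t,j}+d_{t,ij})\leq x_{t,i},
\qquad
i=1,\ldots,n,
\label{E-con}
\end{equation}
where $c_{t,ij}$ and $d_{t,ij}$ are start-finish and start-start lags, equal to $-\infty$ when absent. The lags for period $t$ become known only when that period begins.

Those who receive the output of the project rely on the pattern of completion times from the previous period. A common shift of all times leaves this pattern intact. We therefore measure the total disruption over $T$ periods by
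\begin{equation}
\sum_{t=1}^{T}
\Bigl(\max_{1\leq i\leq n}(y_{t,i}-y_{t-1,i})-\min_{1\leq i\leq n}(y_{t,i}-y_{t-1,i})\Bigr).
\label{E-dis}
\end{equation}

The initial pattern is simultaneous completion, that is, $y_{0,i}=0$ for all $i$. For $T=1$, the minimization of \eqref{E-dis} is exactly the just-in-time problem of \cite{K13}. For larger $T$, we compare the disruption with the least value attainable when all lags are known in advance.

\section{Preliminary Results}\label{S-PR}

\subsection{Matrix Algebra}

We work over $\mathbb{R}\cup\{-\infty\}$. The component-wise maximum of two vectors is written $\bm{u}\oplus\bm{v}$, and matrix products are tropical, so that $(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j})$. Operations with scalars have their \emph{ordinary} meaning. In particular, $\alpha+\bm{u}$ is obtained by adding $\alpha$ to every component of $\bm{u}$. Vectors that differ in this way are collinear. The conjugate $\bm{u}^{-}$ of a finite vector is the transpose of $-\bm{u}$.

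For $\bm{u}\in\mathbb{R}^{n}$, we put
$$
\|\bm{u}\|=\max_{i}|u_{i}|,
\qquad
\spn(\bm{u})=\max_{i}u_{i}-\min_{i}u_{i}.
$$
We often use the inequality $\|\bm{u}\oplus\bm{v}-\bm{u}'\oplus\bm{v}'\|\leq\max\{\|\bm{u}-\bm{u}'\|,\|\bm{v}-\bm{v}'\|\}$.

A matrix is regular if each row and each column has a finite entry. A regular $n\times k$ matrix $\bm{A}$ with columns $\bm{a}_{1},\ldots,\bm{a}_{k}$ has the span
$$
K(\bm{A})=\{\bm{A}\bm{x}:\bm{x}\in\mathbb{R}^{k}\}\subseteq\mathbb{R}^{n}.
$$

Let $\bm{p}\in\mathbb{R}^{n}$. The inequality $\bm{A}\bm{x}\leq\bm{p}$ is equivalent to $\bm{x}\leq(\bm{p}^{-}\bm{A})^{-}$. Hence
\begin{equation}
\bm{y}=\bm{A}(\bm{p}^{-}\bm{A})^{-}
\label{E-exp}
\end{equation}
is the greatest vector of $K(\bm{A})$ that does not exceed $\bm{p}$. By \cite[Theorem~2]{K13}, taken with $\bm{B}=\bm{A}$ and $\bm{q}=\bm{p}$, it minimizes $\spn(\bm{y}-\bm{p})$ over $K(\bm{A})$.

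\subsection{Bodies and Their Sections}

A \emph{body} is given by a regular $n\times k$ matrix $\bm{A}$ and a partition of $\{1,\ldots,k\}$ into nonempty groups. Its points form the set
$$
S=\Bigl\{\bm{A}\bm{x}:\bm{x}\in\mathbb{R}^{k},\ \max_{j\in J}x_{j}=0\ \text{for every group}\ J\Bigr\}.
$$
The \emph{degree} of the body is $k$ minus the number of groups. With one group, the body is a tropical polytope. A body of degree $0$ is a single point.

The following properties are familiar for tropical polytopes; compare \cite{CGQ,DS}.

\begin{lemma}\label{L-body}
For any body $S$, the following hold.
\begin{enumerate}
\item If $\bm{u},\bm{v}\in S$ and $\alpha\leq0$, then $\bm{v}\oplus(\alpha+\bm{u})\in S$.
\item The set $S$ is closed and is isometric to a subset of $\mathbb{R}^{k}$ in the norm $\|\cdot\|$.
\item For each $\bm{q}\in\mathbb{R}^{n}$, there are indices $i_{1},\ldots,i_{k}$ such that all $\bm{y}\in S$ satisfy $\max_{i}(y_{i}-q_{i})=\max_{j}(y_{i_{j}}-q_{i_{j}})$.
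\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, combine the coefficient vectors in the same way.

For the second, put $x_{j}(\bm{y})=\min\{0,\min_{i}(y_{i}-a_{ij})\}$. If $\bm{y}=\bm{A}\bm{x}$ with $\bm{x}$ as in the definition of $S$, then $\bm{x}\leq\bm{x}(\bm{y})\leq\bm{0}$ and $\bm{A}\bm{x}(\bm{y})\leq\bm{y}$. Thus $\bm{y}\in S$ if and only if $\bm{A}\bm{x}(\bm{y})=\bm{y}$ and $\bm{x}(\bm{y})$ has maximum $0$ on every group. These conditions are closed. The maps $\bm{y}\mapsto\bm{x}(\bm{y})$ and $\bm{x}\mapsto\bm{A}\bm{x}$ are nonexpansive, so the first is an isometry on $S$.

For the third, let $i_{j}$ maximize $a_{ij}-q_{i}$ over $i$. If $\bm{y}=\bm{A}\bm{x}$, then
$$
\max_{i}(y_{i}-q_{i})=\max_{j}(x_{j}+a_{i_{j}j}-q_{i_{j}})\leq\max_{j}(y_{i_{j}}-q_{i_{j}}).
$$
The opposite inequality is obvious.
\end{proof}

A \emph{form} is a function $h(\bm{y})=\max_{i\in I}(y_{i}-q_{i})$, where $I$ is a nonempty set of indices and all $q_{i}$ are real. Forms are $1$-Lipschitz. A form $h$ \emph{cuts} a body $S$ if $h(\bm{v})\leq0<h(\bm{u})$ for some $\bm{u},\bm{v}\in S$.

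For arbitrary $\bm{u},\bm{v}\in\mathbb{R}^{n}$, we define $[\bm{u},\bm{v}]_{h}=\bm{v}\oplus(-h(\bm{u})+\bm{u})$. Then
\begin{equation}
\|[\bm{u},\bm{v}]_{h}-[\bm{u}',\bm{v}']_{h}\|
\leq
\max\{2\|\bm{u}-\bm{u}'\|,\|\bm{v}-\bm{v}'\|\}.
\label{E-lip}
\end{equation}

\begin{lemma}\label{L-sec}
Let a form $h$ cut a body $S$ of degree $d$. Then there is a body $S^{h}\subseteq S$ with $k$ columns and degree $d-1$ that contains $[\bm{u},\bm{v}]_{h}$ for all $\bm{u},\bm{v}\in S$ with $h(\bm{v})\leq0<h(\bm{u})$.
\end{lemma}
\begin{proof}
Put $L=\{j:h(\bm{a}_{j})>0\}$, and note that $h(\bm{A}\bm{x})=\max_{j}(x_{j}+h(\bm{a}_{j}))$. Take any $\bm{u}=\bm{A}\bm{x}$ and $\bm{v}=\bm{A}\bm{x}'$ as in the statement, where $\bm{x}$ and $\bm{x}'$ satisfy the group conditions.

Since $\bm{x}\leq\bm{0}$, the maximum for $h(\bm{u})$ is attained at an index in $L$. Every group $J$ has an index with $x'_{j}=0$, and this index is outside $L$ because $h(\bm{v})\leq0$. Hence $L$ and the sets $J\setminus L$ are nonempty. We take them as the new groups and, for $j\in L$, replace $\bm{a}_{j}$ by $-h(\bm{a}_{j})+\bm{a}_{j}$.

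The resulting body $S^{h}$ does not depend on $\bm{u}$ and $\bm{v}$. It consists of the vectors $\bm{A}\bm{z}$ with
$$
\max_{j\in J\setminus L}z_{j}=0\quad\text{for all }J,
\qquad
\max_{j\in L}(z_{j}+h(\bm{a}_{j}))=0.
$$
These conditions give $z_{j}<0$ on $L$, so $S^{h}\subseteq S$. They hold for the vector $\bm{z}=\bm{x}'\oplus(-h(\bm{u})+\bm{x})$, for which $\bm{A}\bm{z}=[\bm{u},\bm{v}]_{h}$.
\end{proof}

We call $S^{h}$ the \emph{section} of $S$ by $h$.

\section{Optimization Problem}\label{S-OP}

Let $\bm{y}_{0}=\bm{0}$, the vector of ordinary zeros. Given regular matrices $\bm{A}_{1},\ldots,\bm{A}_{T}$ with $n$ rows and at most $k$ columns, consider the problem
\begin{equation}
\begin{aligned}
&\text{minimize}&&\sum_{t=1}^{T}\spn(\bm{y}_{t}-\bm{y}_{t-1}),
\\
&\text{subject to}&&\bm{y}_{t}\in K(\bm{A}_{t}),\qquad t=1,\ldots,T.
\end{aligned}
\label{P-main}
\end{equation}

An \emph{online rule} chooses $\bm{y}_{t}\in K(\bm{A}_{t})$ knowing only $n$, $k$ and $\bm{A}_{1},\ldots,\bm{A}_{t}$. Its \emph{ratio} is the least $r$ such that, on every finite sequence of matrices, its cost is at most $r$ times the optimum of \eqref{P-main}. Let $R(n,k)$ be the infimum of the ratios of deterministic online rules.

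\begin{theorem}\label{T-main}
The following bounds hold.
\begin{enumerate}
\item For every integer $s$ with $0\leq s<k$ and $2^{s+1}\leq n$,
$$
R(n,k)\geq\min\{n-2^{s},\,(k-s)2^{s}\}.
$$
In particular, $R(n,k)\geq2^{k-1}$ whenever $n\geq2^{k}$.
\item There is an absolute constant $c$ such that $R(n,k)\leq c\,2^{20k}$ for all $n$ and $k$.
\end{enumerate}
\end{theorem}

We prove the first statement in Subsection~\ref{SS-low} and the second in the three subsections that follow it. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Lower Bound}\label{SS-low}

An \emph{$(n,k,r)$-game} is a way to present matrices, each depending on the earlier replies, that has the following properties for any feasible replies $\bm{y}_{t}$.
\begin{itemize}
\item[(a)] Finitely many matrices are presented. Each has $n$ rows, at most $k$ columns, and entries in $[0,M]$, where $M$ depends only on the game. The last matrix has one column.
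\item[(b)] The replies cost at least $r$.
\item[(c)] A column $\bm{o}_{t}$ can be selected from each matrix so that $\bm{0}=\bm{o}_{0}\leq\bm{o}_{1}\leq\cdots$ and $\sum_{t}\|\bm{o}_{t}-\bm{o}_{t-1}\|\leq1$.
\end{itemize}

The columns of a finite matrix belong to its span, and $\spn(\bm{u})\leq\|\bm{u}\|$ for $\bm{u}\geq\bm{0}$. By (c), the optimum is then at most $1$. Thus a game proves that $R(n,k)\geq r$.

\begin{lemma}\label{L-base}
For every $n\geq2$, there is an $(n,n-1,n-1)$-game.
\end{lemma}
\begin{proof}
Let $\bm{e}_{j}$ have $1$ in position $j$ and $0$ elsewhere. Start with $J=\{1,\ldots,n-1\}$ and present the columns $\bm{e}_{j}$, $j\in J$. Any reply has $y_{j}-y_{n}=1$ for some $j\in J$, and $y_{i}=y_{n}$ for all $i\notin J$. As long as $|J|>1$, delete such an index $j$ from $J$ and present the remaining columns. Each of the $n-1$ replies costs at least $1$. The last column occurs in all matrices, which gives (c).
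\end{proof}

The next lemma adds the values of two games at the price of one column.

\begin{lemma}\label{L-add}
Suppose that there are $(n_{1},k,r_{1})$- and $(n_{2},k,r_{2})$-games with $r_{1},r_{2}>0$. Then there is an $(n_{1}+n_{2},k+1,r)$-game for every $r<r_{1}+r_{2}$.
\end{lemma}
\begin{proof}
Let $M$ bound the entries in both games. Take $\mu,\eta>0$ such that $\eta(M+r_{1}+r_{2})\leq\mu$. We write vectors in two blocks, $\bm{y}=(\bm{y}^{1},\bm{y}^{2})$, of sizes $n_{1}$ and $n_{2}$.

We maintain vectors $\bm{z}^{1}$ and $\bm{z}^{2}$ whose components start at $\mu$ and never decrease. The first matrix has the columns $(\bm{z}^{1},\bm{0})$ and $(\bm{0},\bm{z}^{2})$. The game then proceeds in rounds. Each round starts after a reply to a matrix of this form,
$$
\bm{y}=\bigl(\alpha_{1}+(\bm{z}^{1},\bm{0})\bigr)\oplus\bigl(\alpha_{2}+(\bm{0},\bm{z}^{2})\bigr).
$$
The round has type $1$ if $\alpha_{1}\geq\alpha_{2}$, and type $2$ otherwise. We describe type $1$; the other is symmetric.

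We run the first game, and replace each of its matrices, with columns $\bm{a}_{j}$, by the matrix with columns
$$
(\bm{z}^{1}+\eta\bm{a}_{j},\bm{0})\quad\text{for all }j,
\qquad
(\bm{0},\bm{z}^{2}).
$$
Let a reply have coefficients $x_{j}$ and $x^{\ast}$, respectively, and put $\xi=\max_{j}x_{j}$. If $x^{\ast}\leq\xi+\mu$, the last column does not affect the first block. Then $(\bm{y}^{1}-\bm{z}^{1})/\eta$ is a feasible reply in the first game, and we pass it to that game. Once a reply has $x^{\ast}>\xi+\mu$, we complete the first game against arbitrary feasible replies of our own. Its last matrix is one column $\bm{a}$, and we end the round by replacing $\bm{z}^{1}$ with $\bm{z}^{1}+\eta\bm{a}$.

We claim that the round costs at least $\eta r_{1}$. At its start, $\bm{y}^{1}=\alpha_{1}+\bm{z}^{1}$, which corresponds to a vector collinear with $\bm{0}$ in the first game. If all replies are passed on, the claim follows from (b), since restriction to a block does not increase the span seminorm.

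Otherwise, consider the function
$$
\psi(\bm{y})=\max_{i}(y^{1}_{i}-z^{1}_{i})-\max_{i}(y^{2}_{i}-z^{2}_{i}),
$$
which is $1$-Lipschitz for the span seminorm. At the start of the round, its first term equals $\alpha_{1}$ and its second is at most $\alpha_{1}$, so $\psi\geq0$. At a reply with $x^{\ast}>\xi+\mu$, we have
$$
\psi\leq\max\{\xi+\eta M,\,x^{\ast}-\mu\}-x^{\ast}\leq\eta M-\mu\leq-\eta r_{1}.
$$
The claim holds in this case too.

Let $N_{1}$ and $N_{2}$ count the rounds of each type. We stop as soon as
$$
\eta(N_{1}r_{1}+N_{2}r_{2})\geq r_{1}+r_{2}.
$$
The replies have then cost at least $r_{1}+r_{2}$, and $\eta\min\{N_{1},N_{2}\}\leq1+\eta$. By symmetry, assume $N_{1}\leq N_{2}$. We finish with the single column $(\bm{z}^{1},\bm{0})$. The number of rounds is bounded, so (a) holds.

For (c), we first select $(\bm{z}^{1},\bm{0})$. We follow the selection of the first game in rounds of type $1$, and stay still in rounds of type $2$. This sequence is nondecreasing and has length at most $\mu+1+\eta$. It remains to divide all entries by $1+\mu+\eta$ and to take $\mu$ and $\eta$ small.
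\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}, part 1]
Put $n'=\min\{n,(k-s+1)2^{s}\}$, and write $n'$ as a sum of $2^{s}$ integers between $2$ and $k-s+1$. For each summand, Lemma~\ref{L-base} gives a game with at most $k-s$ columns. We combine these games in pairs by Lemma~\ref{L-add}, in $s$ stages. The result is an $(n',k,r)$-game for any $r<n'-2^{s}$. Repeating a row brings the dimension to $n$ and changes no cost. The particular case is $s=k-1$.
\end{proof}

\subsection{Randomized Rule}

In this subsection and the next, the requests are bodies $S_{t}$ with $k$ columns and a common degree $d$. A \emph{trajectory} is a sequence of points $\bm{y}_{t}\in S_{t}$. Its \emph{length} is $\sum_{t}\|\bm{y}_{t}-\bm{y}_{t-1}\|$.

Fix any initial point $\bm{y}_{0}\in\mathbb{R}^{n}$ and put $S_{0}=\{\bm{y}_{0}\}$. For $\bm{y}\in S_{t}$, let $w_{t}(\bm{y})$ be the least length of a trajectory from $\bm{y}_{0}$ that ends at $\bm{y}$ at time $t$. Put $\omega_{t}=\min w_{t}$. These minima exist because bodies are closed.

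\begin{lemma}\label{L-rand}
For bodies of degree $d$, there is a randomized online rule, with finitely many outcomes at each time, that has the following properties. For every fixed sequence of bodies and every $t$, the expected length up to time $t$ is at most $F_{d}\,\omega_{t}$, where $F_{d}=O(k\,1632^{d})$. Moreover, $\|\bm{y}_{t}-\bm{y}_{0}\|\leq137^{d}\omega_{t}$ for all outcomes.
\end{lemma}
\begin{proof}
For $d=0$, there is only one trajectory, and $F_{0}=1$. For $d\geq1$, we divide time into phases. In each phase, we find a finite family of forms, one of which has sections that are cheap to follow. We then combine the rules for these sections.

\emph{Phases.} Define
$$
\Psi_{t}=\min_{\bm{u},\bm{v}\in S_{t}}\Bigl(w_{t}(\bm{u})+w_{t}(\bm{v})-\tfrac{1}{32}\|\bm{u}-\bm{v}\|\Bigr),
\qquad
\rho_{t}=2\omega_{t}-\Psi_{t}.
$$
The function $w_{t}$ is continuous and $w_{t}(\bm{y})\geq\|\bm{y}-\bm{y}_{0}\|$. Hence the minimum exists and $0\leq\Psi_{t}\leq2\omega_{t}$. By definition, all $\bm{u},\bm{v}\in S_{t}$ satisfy
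\begin{equation}
\|\bm{u}-\bm{v}\|\leq32\bigl(w_{t}(\bm{u})+w_{t}(\bm{v})-2\omega_{t}+\rho_{t}\bigr).
\label{E-near}
\end{equation}

Let $s\leq t$. Take shortest trajectories $\bm{u}_{\tau}$ and $\bm{v}_{\tau}$ to a pair that attains $\Psi_{t}$, and let $a$ be the sum of their lengths between times $s$ and $t$. Then
\begin{equation}
\Psi_{t}\geq w_{s}(\bm{u}_{s})+w_{s}(\bm{v}_{s})-\tfrac{1}{32}\|\bm{u}_{s}-\bm{v}_{s}\|+\tfrac{31}{32}a\geq\Psi_{s}+\tfrac{31}{32}a.
\label{E-mono}
\end{equation}
Thus $\Psi_{t}$, like $\omega_{t}$, is nondecreasing. We put $\Gamma_{t}=\omega_{t}+\Psi_{t}\leq3\omega_{t}$.

The first phase starts at time $0$. When a phase starts at time $s$, the rule chooses a minimizer $\bm{o}$ of $w_{s}$ and sets $\rho=\rho_{s}$. The next phase starts at the first time $s'>s$ with $\Gamma_{s'}-\Gamma_{s}\geq\rho/2$. If $\rho=0$, then $s'=s+1$ and no further choice is needed. Summing over the phases that have started by time $t$, we get
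\begin{equation}
\sum\rho\leq2\Gamma_{t}+2\omega_{t}\leq8\omega_{t}.
\label{E-rho}
\end{equation}

Let $\bm{o}'$ be the point chosen at time $s'$. A shortest trajectory to $\bm{o}'$ passes at time $s$ through a point $\bm{p}$ with $w_{s}(\bm{p})+\|\bm{o}'-\bm{p}\|\leq\omega_{s'}$. We apply \eqref{E-near} to $\bm{p}$ and $\bm{o}$ and obtain
\begin{equation}
\|\bm{o}'-\bm{o}\|\leq32(\omega_{s'}-\omega_{s}+\rho).
\label{E-jump}
\end{equation}

\emph{A family of forms.} Let $\rho>0$. By Lemma~\ref{L-body}, the points of $S_{s}$ within distance $56\rho$ of $\bm{o}$ have a $\rho$-net of at most $112^{k}$ points. For each pair $\bm{p},\bm{p}'$ of net points, choose $i$ with $|p_{i}-p'_{i}|=\|\bm{p}-\bm{p}'\|$ and take the form $h(\bm{y})=y_{i}-(p_{i}+p'_{i})/2$. These forms make up a family $\mathcal{H}$ with $\ln|\mathcal{H}|\leq10k$.

Call $h\in\mathcal{H}$ \emph{active} at time $t\geq s$ if it cuts $S_{s+1},\ldots,S_{t}$ and some trajectory from $\bm{o}$ through $S_{s+1}^{h},\ldots,S_{t}^{h}$ has length at most $68\rho$. All forms are active at time $s$, and an inactive form stays inactive. We show that some form is active at each time $t$ of the phase.

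Both $\omega_{t}-\omega_{s}$ and $\Psi_{t}-\Psi_{s}$ are less than $\rho/2$. For the trajectories in \eqref{E-mono}, this gives $a<\rho$ and
$$
\|\bm{u}_{s}-\bm{v}_{s}\|\geq32(2\omega_{s}-\Psi_{t})>16\rho.
$$
Let $\bm{g}_{\tau}$ be a trajectory that attains $\omega_{t}$. Its length after time $s$ is less than $\rho/2$, and $\|\bm{g}_{s}-\bm{o}\|\leq48\rho$ by \eqref{E-near}. One of $\bm{u}_{s}$ and $\bm{v}_{s}$, say $\bm{u}_{s}$, is farther than $8\rho$ from $\bm{g}_{s}$.

For constants with $\max\{\alpha,\alpha'\}=0$, the points $\bm{f}_{\tau}=(\alpha+\bm{g}_{\tau})\oplus(\alpha'+\bm{u}_{\tau})$ form a trajectory by Lemma~\ref{L-body}. Its length after time $s$ is less than $3\rho/2$. As the constants vary, $\bm{f}_{s}$ moves continuously from $\bm{g}_{s}$ to $\bm{u}_{s}$. We fix them so that $\|\bm{f}_{s}-\bm{g}_{s}\|=8\rho$.

Take net points within $\rho$ of $\bm{f}_{s}$ and $\bm{g}_{s}$, and let $h$ be their form. Its values at these net points have opposite signs and absolute value at least $3\rho$. For $s\leq\tau\leq t$, the points $\bm{f}_{\tau}$ and $\bm{g}_{\tau}$ stay within $5\rho/2$ of their net points. So $h(\bm{f}_{\tau})$ and $h(\bm{g}_{\tau})$ keep opposite signs.

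By Lemma~\ref{L-sec}, either $[\bm{f}_{\tau},\bm{g}_{\tau}]_{h}$ or $[\bm{g}_{\tau},\bm{f}_{\tau}]_{h}$ is a trajectory through the sections. Since $|h(\bm{f}_{s})|$ and $|h(\bm{g}_{s})|$ are at most $8\rho$, it starts within $64\rho$ of $\bm{o}$. By \eqref{E-lip}, its length is at most $4\rho$. Therefore $h$ is active at time $t$.

\emph{Combination of rules.} For each form $h$, while it is active, we simulate the rule of degree $d-1$ on its sections, starting from $\bm{o}$. Let $c_{t}(h)$ be the expected length of this simulation up to time $t$. By induction, $c_{t}(h)\leq68F_{d-1}\rho$, and all simulated points lie within $r=68\cdot137^{d-1}\rho$ of $\bm{o}$.

Put $W_{t}(h)=\exp(-c_{t}(h)/r)$ for active forms and $W_{t}(h)=0$ for the others. Let $Z_{t}=\sum_{h}W_{t}(h)$. Our rule follows the simulation for a current form $h$, which is uniform on $\mathcal{H}$ at time $s$. At time $t>s$, the form is kept with probability $W_{t}(h)/W_{t-1}(h)$. Otherwise it is redrawn from the distribution $W_{t}/Z_{t}$. These choices are independent of the simulations. By induction on $t$, a redraw has probability $\varepsilon_{t}=1-Z_{t}/Z_{t-1}$, and the current form has the distribution $W_{t}/Z_{t}$.

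A step with a redraw has length at most $2r$. Since $xe^{-x}\leq1-e^{-x}$, steps without a redraw contribute in expectation
$$
\sum_{h\ \text{active}}\frac{W_{t}(h)}{Z_{t-1}}\bigl(c_{t}(h)-c_{t-1}(h)\bigr)
\leq
r\sum_{h}\frac{W_{t-1}(h)-W_{t}(h)}{Z_{t-1}}
=r\varepsilon_{t}.
$$
We have $\varepsilon_{t}\leq\ln(Z_{t-1}/Z_{t})$, and some form is active at time $t$. The expected length from time $s$ to time $t$ is therefore at most
$$
3r\ln(Z_{s}/Z_{t})\leq30kr+204F_{d-1}\rho.
$$

The step that opens the next phase has length at most $r+\|\bm{o}'-\bm{o}\|$. By \eqref{E-rho} and \eqref{E-jump}, we can take $F_{d}=1632F_{d-1}+O(k\,137^{d})$, which gives the stated order. Finally, $\rho\leq2\omega_{t}$ yields $\|\bm{y}_{t}-\bm{y}_{0}\|\leq\omega_{t}+r\leq137^{d}\omega_{t}$.
\end{proof}

\subsection{Removal of Randomness}

Bodies are not convex, so a random point cannot be replaced by its expectation. We use sections again. To keep the loss in each degree constant, we allow the random point to miss the body with a small probability. Put $\delta_{d}=48^{-d}/4$.

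Suppose that two things are disclosed at each time $t=0,1,\ldots$: a body $S_{t}$ of degree $d$, and the joint distribution of the terms $\bm{u}_{0},\ldots,\bm{u}_{t}$ of a random sequence in $\mathbb{R}^{n}$. These distributions have finite support. We write
$$
E(s,t)=\sum_{\tau=s+1}^{t}\mathbb{E}\|\bm{u}_{\tau}-\bm{u}_{\tau-1}\|.
$$

\begin{lemma}\label{L-det}
Assume that $\Pr\{\bm{u}_{t}\notin S_{t}\}\leq\delta_{d}$ for every $t$. Let $\bm{q}\in\mathbb{R}^{n}$ and $b\geq0$ be given such that
\begin{equation}
\Pr\{\bm{u}_{0}\leq b+\bm{q}\}=1,
\qquad
\Pr\{u_{0,i}<q_{i}\}\leq1/3,\quad i=1,\ldots,n.
\label{E-frame}
\end{equation}
Then a deterministic online rule can choose $\bm{y}_{t}\in S_{t}$ so that, for all $T$,
$$
\|\bm{y}_{0}-\bm{q}\|+\sum_{t=1}^{T}\|\bm{y}_{t}-\bm{y}_{t-1}\|\leq G_{d}E(0,T)+H_{d}b,
$$
where $G_{d}=O(k\,384^{d})$ and $H_{d}=2\cdot8^{d}-1$.
\end{lemma}
\begin{proof}
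For $d=0$, the body is one point $\bm{y}_{t}$, and $\bm{u}_{t}=\bm{y}_{t}$ with probability at least $3/4$. Thus \eqref{E-frame} gives $\bm{q}\leq\bm{y}_{0}\leq b+\bm{q}$. Two consecutive equalities hold together with probability at least $1/2$. We can take $G_{0}=2$ and $H_{0}=1$.

For $d\geq1$, we divide time into epochs. In each epoch, we find a form that separates two events of constant probability, and apply induction to its sections.

\emph{Epochs.} The first epoch starts at time $0$. When an epoch starts at time $s$, let $\bm{m}$ be a vector of medians of $\bm{u}_{s}$. That is, each of the events $u_{s,i}\leq m_{i}$ and $u_{s,i}\geq m_{i}$ has probability at least $1/2$. Let $\beta$ be the least number for which the event
$$
\mathcal{E}_{0}=\{\bm{u}_{s}\leq\beta+\bm{m}\}
$$
has probability at least $7/8$. Then $\beta\geq0$, and we put $\sigma=\beta/k$. The next epoch starts at the first time $s'>s$ with $E(s,s')\geq\delta_{d}\sigma$.

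If $\beta=0$, the epoch consists of time $s$ alone. For each $i$, some outcome has $\bm{u}_{s}\in S_{s}$, $\bm{u}_{s}\leq\bm{m}$ and $u_{s,i}=m_{i}$. The maximum of these outcomes is $\bm{m}$. Hence $\bm{m}\in S_{s}$, and the rule chooses it. In the next two steps, we assume $\beta>0$.

\emph{A separating form.} Take the indices $i_{1},\ldots,i_{k}$ given by Lemma~\ref{L-body} for $S_{s}$ and $\bm{m}$. Put
$$
g_{a}(\bm{y})=\max_{j\leq a}(y_{i_{j}}-m_{i_{j}}),
\qquad
g_{0}=-\infty.
$$
The minimality of $\beta$ gives $\Pr\{g_{k}(\bm{u}_{s})\geq k\sigma\}\geq1/8-\delta_{d}\geq1/9$. Let $a\geq1$ be the least index for which the event
$$
\mathcal{E}_{+}=\{g_{a}(\bm{u}_{s})\geq a\sigma\}
$$
has probability at least $1/9$. Define also
$$
\mathcal{E}_{-}=\mathcal{E}_{0}\cap\{g_{a}(\bm{u}_{s})\leq(a-1)\sigma\}.
$$
This event occurs whenever $\mathcal{E}_{0}$ occurs, $g_{a-1}(\bm{u}_{s})<(a-1)\sigma$, and $u_{s,i_{a}}\leq m_{i_{a}}$. Its probability is thus at least $1/2-1/9-1/8>1/4$.

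We use the form
$$
h(\bm{y})=\max\Bigl\{g_{a}(\bm{y})-(a-\tfrac12)\sigma,\ \max_{i}(y_{i}-m_{i})-2\beta\Bigr\}.
$$
It satisfies $h(\bm{u}_{s})\geq\sigma/2$ on $\mathcal{E}_{+}$, $h(\bm{u}_{s})\leq-\sigma/2$ on $\mathcal{E}_{-}$, and $h(\bm{u}_{s})\leq\beta$ on $\mathcal{E}_{0}$.

\emph{A random sequence for the sections.} Take independent copies $\bm{u}^{1},\ldots,\bm{u}^{4}$ of the random sequence, conditioned on $\mathcal{E}_{+}$, $\mathcal{E}_{-}$, $\mathcal{E}_{0}$ and $\mathcal{E}_{0}$, respectively. For times $t$ in the epoch, put
$$
\bm{v}_{t}=\bm{u}^{2}_{t}\oplus(-2\beta+\bm{u}^{3}_{t})\oplus(-2\beta+\bm{u}^{4}_{t}),
\qquad
\bm{z}_{t}=[\bm{u}^{1}_{t},\bm{v}_{t}]_{h}.
$$
The joint distribution of $\bm{z}_{s},\ldots,\bm{z}_{t}$ has finite support and is known at time $t$. For all outcomes, $h(\bm{u}^{1}_{s})\geq\sigma/2$ and $h(\bm{v}_{s})\leq-\sigma/2$.

Let $\Lambda$ be the total length of the four copies between times $s$ and $t$. The reciprocals of the four conditioning probabilities sum to at most $9+4+16/7<16$. Hence $\mathbb{E}\Lambda\leq16E(s,t)$. By \eqref{E-lip}, the expected length of $\bm{z}_{s},\ldots,\bm{z}_{t}$ is at most $32E(s,t)$.

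For the same reason, the probability that some copy lies outside $S_{t}$ at time $t$ is at most $16\delta_{d}$. Since $E(s,t)<\delta_{d}\sigma$, Markov's inequality gives $\Pr\{\Lambda\geq\sigma/2\}\leq32\delta_{d}$. Outside these two events, we have $\bm{u}^{1}_{t},\bm{v}_{t}\in S_{t}$ and $h(\bm{v}_{t})<0<h(\bm{u}^{1}_{t})$. Thus $h$ cuts $S_{t}$, and Lemma~\ref{L-sec} gives
$$
\Pr\{\bm{z}_{t}\notin S_{t}^{h}\}\leq48\delta_{d}=\delta_{d-1}.
$$

Next, $h(\bm{z}_{s})=0$, so $\bm{z}_{s}\leq2\beta+\bm{m}$ for all outcomes. The inequality $z_{s,i}<m_{i}-2\beta$ requires both $u^{3}_{s,i}<m_{i}$ and $u^{4}_{s,i}<m_{i}$. Its probability is at most $(4/7)^{2}<1/3$. Therefore $\bm{z}_{s}$ satisfies \eqref{E-frame} with the vector $-2\beta+\bm{m}$ and the number $4\beta$.

During the epoch, we run the rule of degree $d-1$ on the sections $S_{t}^{h}$ with these data. The path that leaves $\bm{m}$, visits the chosen points $\bm{y}_{s},\ldots,\bm{y}_{t}$, and returns to $\bm{m}$ has length at most
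\begin{equation}
2\bigl(2\beta+32G_{d-1}E(s,t)+4H_{d-1}\beta\bigr).
\label{E-tour}
\end{equation}
This bound also holds when $\beta=0$.

\emph{Summation.} Let $\bm{m}'$ and $\beta'$ belong to the next epoch, and put $e=E(s,s')$. With probability at least $7/8$, we have $\|\bm{u}_{s'}-\bm{u}_{s}\|\leq8e$. So $\bm{u}_{s'}\leq\beta+8e+\bm{m}$ with probability at least $3/4$, and the vector of medians $\bm{m}'$ obeys the same bound. Exchanging the two times, we conclude that
\begin{equation}
\|\bm{m}'-\bm{m}\|\leq\beta+\beta'+8e.
\label{E-med}
\end{equation}
In the first epoch, $\|\bm{m}-\bm{q}\|\leq b$ by \eqref{E-frame}.

Put $E=E(0,T)$ and consider the epochs that start by time $T$. All but the last satisfy $\beta\leq kE(s,s')/\delta_{d}$. In the last one, $\|\bm{u}_{s}-\bm{u}_{0}\|\leq8E$ with probability at least $7/8$. By \eqref{E-frame},
$$
\Pr\{u_{s,i}<q_{i}-8E\}\leq\tfrac13+\tfrac18<\tfrac12,
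\qquad
\Pr\{\bm{u}_{s}\leq b+8E+\bm{q}\}\geq\tfrac78.
$$
The first inequality gives $\bm{q}\leq8E+\bm{m}$. The second then gives $\beta\leq b+16E$. Consequently, $\sum\beta\leq(k/\delta_{d}+16)E+b$.

By \eqref{E-tour} and \eqref{E-med}, the quantity to be estimated is at most
$$
b+(64G_{d-1}+8)E+(8H_{d-1}+6)\sum\beta.
$$
We can therefore take $H_{d}=8H_{d-1}+7$ and $G_{d}=64G_{d-1}+O(k\,8^{d}48^{d})$. These recurrences give the stated values.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{T-main}, part 2]
Repeat columns so that each matrix has exactly $k$ of them. Add a constant to each column so that its largest entry is $0$. Neither operation changes the span. The set
$$
S_{t}=\{\bm{y}\in K(\bm{A}_{t}):\max_{i}y_{i}=0\}
$$
is now a body with one group, of degree $k-1$. So is $S_{0}=\{\bm{0}\}$, with all columns equal to $\bm{0}$.

If $\bm{y}$ and $\bm{y}'$ both have largest component $0$, then $\bm{y}-\bm{y}'$ has a nonnegative and a nonpositive component. It follows that
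$$
\|\bm{y}-\bm{y}'\|\leq\spn(\bm{y}-\bm{y}')\leq2\|\bm{y}-\bm{y}'\|.
$$
In particular, $\omega_{T}$ does not exceed the optimum of \eqref{P-main}.

Let $\bm{u}_{t}$ be the output of the rule in Lemma~\ref{L-rand}. The distribution of $\bm{u}_{0},\ldots,\bm{u}_{t}$ is determined by the matrices disclosed up to time $t$. We apply Lemma~\ref{L-det} to it with $\bm{q}=\bm{0}$ and $b=0$. The resulting deterministic rule has ratio at most $2G_{k-1}F_{k-1}=O(k^{2}(384\cdot1632)^{k})$. It remains to note that $384\cdot1632<2^{20}$.
\end{proof}

The theorem does not determine the best base of the exponential, and we make no claim that the rule is efficient. We also do not know whether randomized rules can achieve a ratio polynomial in $k$, as they do for finite sets \cite{BCR}.

\section{Optimal Rescheduling Problem}\label{S-RS}

\subsection{Representation of Rescheduling Problem}

With $\bm{C}_{t}=(c_{t,ij})$ and $\bm{D}_{t}=(d_{t,ij})$, the constraints \eqref{E-con} read $\bm{C}_{t}\bm{x}_{t}=\bm{y}_{t}$ and $\bm{D}_{t}\bm{x}_{t}\leq\bm{x}_{t}$. As in \cite{K13}, we assume that $\bm{C}_{t}$ is regular and that $\bm{D}_{t}$ has no cycle of positive weight.

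Let $\bm{D}_{t}^{\ast}=\bm{I}\oplus\bm{D}_{t}\oplus\cdots\oplus\bm{D}_{t}^{n-1}$, where $\bm{I}$ is the tropical identity matrix. By \cite[Lemma~1]{K13}, the finite solutions of the inequality form the span $K(\bm{D}_{t}^{\ast})$. The feasible completion vectors thus form $K(\bm{A}_{t})$ with $\bm{A}_{t}=\bm{C}_{t}\bm{D}_{t}^{\ast}$.

We say that the project has \emph{width at most $k$} if every $\bm{A}_{t}$ has at most $k$ pairwise non-collinear columns. This happens, for instance, when the start-start constraints bind the activities into $k$ blocks with fixed relative initiation times. The blocks may change from one period to the next. After collinear columns are dropped, the minimization of \eqref{E-dis} becomes problem \eqref{P-main}.

\subsection{Solution to Rescheduling Problem}

The \emph{explicit rule} applies \eqref{E-exp} in every period, so that $\bm{y}_{t}=\bm{A}_{t}(\bm{y}_{t-1}^{-}\bm{A}_{t})^{-}$. Its ratio is elementary to estimate, and Theorem~\ref{T-main} then tells when it can be improved.

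\begin{theorem}\label{T-sch}
Consider projects with $n$ activities and width at most $k$, where $2\leq k\leq n$.
\begin{enumerate}
\item The ratio of the explicit rule lies between $n-1$ and $n$.
\item If $k\geq\log_{2}n+\gamma$ with $\gamma\geq4$, then every deterministic online rule has ratio at least $(1-2/\gamma)n$.
\item If $k\leq\varepsilon\log_{2}n$, then some deterministic online rule has ratio $O(n^{20\varepsilon})$. For fixed $k$, its ratio is bounded independently of $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Any matrix with $n$ rows, at most $k$ columns and finite nonnegative entries arises from a project of width at most $k$. Indeed, we can repeat its columns to form $\bm{C}_{t}$ and impose no start-start constraints. The lower bounds of Theorem~\ref{T-main} therefore apply to projects.

For the first statement, take an optimal sequence $\bm{o}_{t}$, with cost $\Delta$. Add constants to its terms so that each difference $\bm{o}_{t-1}-\bm{o}_{t}$ has least component $0$. Then all components of $\bm{o}_{T}$ are at least $-\Delta$. The vector $\bm{y}_{t}$ is the greatest one in $K(\bm{A}_{t})$ below $\bm{y}_{t-1}$, so induction gives $\bm{o}_{t}\leq\bm{y}_{t}\leq\bm{y}_{t-1}$. The explicit rule thus costs at most
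$$
\sum_{t}\sum_{i}(y_{t-1,i}-y_{t,i})=-\sum_{i}y_{T,i}\leq n\Delta.
$$

Now let $\bm{v}_{t}$ have $0$ in its first $t$ positions and $1$ elsewhere. For $t=1,\ldots,n-1$, present the columns $\bm{v}_{n-1}$ and $\bm{v}_{t}$. By induction, both coefficients in \eqref{E-exp} equal $-1$, and $\bm{y}_{t}=-1+\bm{v}_{t}$. The explicit rule pays $n-1$, while an immediate move to $\bm{v}_{n-1}$ costs $1$.

For the second statement, put $s=\lceil\log_{2}(n/\gamma)\rceil\geq0$. Then $n/\gamma\leq2^{s}<2n/\gamma\leq n/2$ and $k-s\geq\gamma$. Hence $(k-s)2^{s}\geq n$, and Theorem~\ref{T-main} gives the bound $n-2^{s}\geq(1-2/\gamma)n$.

The third statement is the upper bound of Theorem~\ref{T-main}.
\end{proof}

\subsection{Numerical Examples}

We first illustrate a section with the three-activity project of \cite{K13}, which has width two. Its generating matrix, before and after normalization of the columns, is
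$$
\left(\begin{array}{rr}4&2\\4&3\\2&1\end{array}\right),
\qquad
\left(\begin{array}{rr}0&-1\\0&0\\-2&-2\end{array}\right).
$$
The corresponding body consists of the vectors $(\tau,0,-2)^{T}$ with $-1\leq\tau\leq0$. The form $h(\bm{y})=y_{1}+1/2$ cuts it. In Lemma~\ref{L-sec}, we have $L=\{1\}$, so the first column is lowered by $1/2$ and placed in a group of its own. The section is the single point $(-1/2,0,-2)^{T}$.

Next, consider four activities over three periods, with
$$
\bm{A}_{1}=\left(\begin{array}{cc}0&0\\0&1\\0&1\\1&1\end{array}\right),
\qquad
\bm{A}_{2}=\left(\begin{array}{cc}0&0\\0&0\\0&1\\1&1\end{array}\right),
\qquad
\bm{A}_{3}=\left(\begin{array}{cc}0&0\\0&0\\0&0\\1&1\end{array}\right).
$$
The explicit rule chooses
$$
\bm{y}_{1}=(-1,0,0,0)^{T},
\qquad
\bm{y}_{2}=(-1,-1,0,0)^{T},
\qquad
\bm{y}_{3}=(-1,-1,-1,0)^{T}.
$$
Each choice is optimal for its own period, and the total disruption is $3$. The vector $\bm{y}_{3}$ is feasible throughout and gives total disruption $1$. With $n$ activities, the same pattern of two-column matrices makes the explicit rule lose a factor of $n-1$, while the loss of the rule in Theorem~\ref{T-main} stays bounded.

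\begin{thebibliography}{99}

\bibitem{AGG}
C.~J. Argue, A.~Gupta, and G.~Guruganesh, ``Dimension-free bounds for chasing convex functions,'' arXiv:2005.14058, 2020.

\bibitem{AGGT}
C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang, ``Chasing convex bodies with linear competitive ratio,'' arXiv:1905.11877, 2019.

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem{BB}
A.~Blum and C.~Burch, ``On-line learning and the metrical task system problem,'' \emph{Machine Learning} \textbf{39} (2000) 35--58.

\bibitem{BCR}
S.~Bubeck, C.~Coester, and Y.~Rabani, ``Shortest paths without a map, but with an entropic regularizer,'' arXiv:2202.04551, 2022.

\bibitem{BLLS}
S.~Bubeck, Y.~T. Lee, Y.~Li, and M.~Sellke, ``Competitively chasing convex bodies,'' arXiv:1811.00887, 2018.

\bibitem{Burley}
W.~R. Burley, ``Traversing layered graphs using the work function algorithm,'' \emph{J. Algorithms} \textbf{20} (1996) 479--511.

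\bibitem{Butkovic}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{BT}
P.~Butkovi\v{c} and K.~P. Tam, ``On some properties of the image set of a max-linear mapping,'' \emph{Contemp. Math.} \textbf{495} (2009) 115--126.

\bibitem{CT}
C.~Coester and A.~Tudose, ``Chasing small sets optimally against adaptive adversaries,'' arXiv:2605.10927, 2026.

\bibitem{CGQ}
G.~Cohen, S.~Gaubert, and J.-P. Quadrat, ``Duality and separation theorems in idempotent semimodules,'' \emph{Linear Algebra Appl.} \textbf{379} (2004) 395--422.

\bibitem{DS}
M.~Develin and B.~Sturmfels, ``Tropical convexity,'' \emph{Doc. Math.} \textbf{9} (2004) 1--27.

\bibitem{Fiat}
A.~Fiat, D.~P. Foster, H.~Karloff, Y.~Rabani, Y.~Ravid, and S.~Vishwanathan, ``Competitive algorithms for layered graph traversal,'' \emph{SIAM J. Comput.} \textbf{28} (1998) 447--462.

\bibitem{FL}
J.~Friedman and N.~Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.} \textbf{9} (1993) 293--321.

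\bibitem{GVW}
S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{Proc. COLT}, 2010.

\bibitem{K13}
N.~Krivulin, ``Explicit solution of a tropical optimization problem with application to project scheduling,'' in \emph{Mathematical Methods and Optimization Techniques in Engineering}, WSEAS Press, 2013, pp.~39--45. arXiv:1303.5457.

\bibitem{K15}
N.~Krivulin, ``Tropical optimization problems in time-constrained project scheduling,'' arXiv:1502.06222, 2015.

\bibitem{Sellke}
M.~Sellke, ``Chasing convex bodies optimally,'' arXiv:1905.11968, 2019.

\end{thebibliography}

\end{document}
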